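# A Moving System Equivalence Transformation: An Exact Rank Condition for Robust Iterative Learning Control over Closed Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust iterative learning control (ILC) usually relies on a learning gain that is contractive for every admissible plant. This paper removes that requirement for discrete-time, possibly nonsquare linear systems whose matrices, disturbances, initial states and references vary arbitrarily between iterations within unknown bounds. The input-output coupling matrices are assumed to lie in known closed sets. We prove that some learning law keeps all signals bounded, with a steady tracking error at most proportional to the variation between iterations, if and only if every matrix in these sets has full row rank. The law is nonlinear and uses a system equivalence transformation (SET) that moves with the plant. There are norm-bounded uncertainties for which it tolerates radii arbitrarily many times larger than any fixed gain does. For deterministic laws, a prior rank margin cannot be dispensed with in the nonsquare case, whereas square systems need none. Extensions cover uncertain systems of nonzero relative degree and locally Lipschitz systems whose error is affine in the input, with a Hölder error bound in the nonsquare nonlinear case.

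## I. Introduction

Iterative learning control (ILC) improves the execution of a finite-time task by using the errors recorded in earlier executions [2]. In practice, neither the plant nor the task repeats exactly. A learning law must then keep the input bounded and also reduce the tracking error. These goals are hard to reconcile when there are more inputs than outputs, since the input may grow in directions that the output does not reveal.

The literature offers two main routes. The first uses fixed gains and contraction arguments. It has been developed for multivariable nonrepetitive systems [3], for lifted models [6], and for locally Lipschitz dynamics [5], and it yields necessary and sufficient conditions for single-input, single-output systems [4]. Our starting point is the work of Meng and Zhang [1]. Their system equivalence transformation (SET) reduces a nonsquare system to a square one. Their main result, [1, Theorem 2], derives both boundedness and robust tracking from one linear matrix inequality (LMI), for a structured uncertainty in the coupling matrix.

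The second route adapts the law to the data. The schemes of [7] and [8] treat nonlinear single-input plants with iteration-invariant dynamics and an input gain of fixed sign. Adaptive ILC with feedback inside each trial can accommodate unknown nonsquare gain matrices [9]. Changing plants are considered in [10], where bounded closed-loop signals are assumed.

These results leave a basic question open. For which sets of iteration-varying plants does a robustly convergent learning law exist at all? We answer it for closed uncertainty sets.

1. Such a law exists if and only if every admissible coupling matrix has full row rank (Theorem 3). Neither convexity nor a known bound on the uncertainties is needed. With the new law, the conclusions of [1, Theorem 2] hold for every nominal coupling matrix of full row rank, without the LMI or the uncertainty structure (Corollary 1).
2. The change of law is necessary. We determine exactly when fixed gains work on compact sets (Theorem 1), and give a compact set of nonsquare plants on which every linear law fails (Theorem 4).
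3. Square and nonsquare systems differ in the prior information that deterministic laws need. No single law serves all nonsquare plants of uniformly full row rank, but one law serves all uniformly nonsingular square plants (Theorems 4 and 5).

Several ingredients have earlier sources. Treating the input and error dynamics together comes from [1], [3]. Finite-difference trials with expanding truncations were used by Chen [11] for stochastic ILC of iteration-invariant plants. Null spaces and other subspaces are tracked by rotations in [12], [13]. The descent step of Section IV is a derivative-free trust-region step [14]. Our error estimate resembles the convolution bounds of adaptive control [15], where parameter variations must be slow on average. Here the input remains bounded at any speed of variation.

Section II states the problem. Section III develops the moving SET and proves the main result, and Section IV gives extensions. Sections V and VI contain examples and conclusions.

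*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the maximum row sum norm. For a matrix $G$ with no more rows than columns, $\sigma_{\min}(G)$ is its smallest singular value and $G^+$ its pseudoinverse. We write $\Delta z_l=z_{l+1}-z_l$ and $\bar u=[1,u^{\mathrm T}]^{\mathrm T}$. The unit vectors of the input space are $\iota_1,\iota_2,\dots$.

## II. Problem Formulation

For times $k\in\mathbb Z_N=\{0,\dots,N\}$ and iterations, or trials, $l\in\mathbb Z_+=\{0,1,\dots\}$, consider the system of [1]:

$$
\begin{aligned}
x_l(k+1)&=A_l(k)x_l(k)+B_l(k)u_l(k)+w_l(k)\\
y_l(k)&=C_l(k)x_l(k)+D_l(k)u_l(k)+v_l(k).
\end{aligned}\tag{1}
$$

Here $x_l(k)\in\mathbb R^n$, $u_l(k)\in\mathbb R^m$, $y_l(k)\in\mathbb R^p$ and $m\ge p$. The tracking error for a reference $r_l(k)$ is $e_l(k)=r_l(k)-y_l(k)$.

Let $u_l\in\mathbb R^M$ and $e_l\in\mathbb R^P$ be the stacked input and error, where $M=m(N+1)$ and $P=p(N+1)$. Let the vector $\theta_l$ collect $x_l(0)$ and the entries of $A_l,B_l,C_l,D_l,w_l,v_l,r_l$ at all times. A *learning law* is a deterministic rule that fixes $u_0$ and computes $u_l$ from $e_0,\dots,e_{l-1}$.

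- **(A1)** *Bounded data:* $\|\theta_l\|\le\beta$ for all $l$, where $\beta$ is unknown.
- **(A2)** *Uncertainty sets:* $D_l(k)\in\mathcal D(k)$ for all $l$ and $k$, where each $\mathcal D(k)\subset\mathbb R^{p\times m}$ is known, nonempty and closed.

The sets may be unbounded. For instance, $\mathcal D_\sigma=\{D:\sigma_{\min}(D)\ge\sigma\}$ encodes only a rank margin $\sigma>0$.

*Tracking objective:* A law is *robustly convergent* if for each $\beta$ there is a $\kappa$ such that (A1) and (A2) imply

$$
\sup_{l,k}\max\{\|x_l(k)\|,\|u_l(k)\|,\|y_l(k)\|\}\le\kappa\tag{2}
$$

$$
\limsup_{l\to\infty}\|e_l\|\le\kappa\limsup_{l\to\infty}\|\Delta\theta_l\|.\tag{3}
$$

**Remark 1.** This objective implies that of [1]. If $\theta_l$ stays within $\bar\beta$ of a nominal value, then (3) bounds the steady error by $2\kappa\bar\beta$. In addition, (3) requires a small error when the plant drifts slowly over a large range.

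Solving (1) gives the lifted form

$$
e_l=d_l-G_lu_l=\Theta_l\bar u_l,\qquad \Theta_l=[d_l,\,-G_l].\tag{4}
$$

The matrix $G_l$ is block lower triangular with diagonal blocks $D_l(k)$. The entries of $\Theta_l$ are polynomials in $\theta_l$. Hence (A1) provides a number $b\ge1$, depending only on $\beta$ and the dimensions, such that

$$
\|\Theta_l\|\le b,\qquad\|\Delta\Theta_l\|\le b\|\Delta\theta_l\|.\tag{5}
$$

Since $N$ is finite, a bound on $u_l$ implies (2).

Our necessity proofs use *static plants*, in which all data other than $D_l$ and $v_l$ vanish. For these, $e_l(k)=d_l(k)-D_l(k)u_l(k)$ with $d_l(k)=-v_l(k)$.

## III. Convergence Analysis of ILC by a Moving SET

### A. The Range of a Fixed SET

The law analyzed in [1, Theorem 2] is

$$
u_{l+1}(k)=u_l(k)+\Xi(k)e_l(k).\tag{6}
$$

There, $\mathcal D(k)=\{D(k)+E(k)\Sigma F(k):\|\Sigma\|\le1\}$, and the LMI serves to ensure

$$
\|I-D\,\Xi(k)\|<1,\qquad\forall D\in\mathcal D(k),\ k\in\mathbb Z_N.\tag{7}
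$$

We compare with (7) directly. (For the LMI in the arXiv version of [1] to imply (7), its block $E^{\mathrm T}(k)$ must be multiplied by the scalar multiplier.)

Standard arguments on the joint spectral radius $\hat\rho$ give the exact replacement for (7). We use the fact that a compact matrix set has $\hat\rho<1$ if and only if it is uniformly contractive in some vector norm [16].

**Theorem 1.** *Let the sets $\mathcal D(k)$ be compact. The law (6) is robustly convergent if and only if*

$$
\hat\rho\big(\{I-D\,\Xi(k):D\in\mathcal D(k)\}\big)<1,\qquad\forall k\in\mathbb Z_N.\tag{8}
$$

*Proof.* Let $\Xi=\operatorname{diag}(\Xi(k))$ and $\zeta_l=\sum_{i<l}e_i$. Then $u_l=u_0+\Xi\zeta_l$, and

$$
\begin{aligned}
\zeta_{l+1}&=(I-G_l\Xi)\zeta_l+d_l-G_lu_0\\
e_{l+1}&=(I-G_{l+1}\Xi)e_l+(\Delta\Theta_l)\bar u_l.
\end{aligned}
$$

Under (8), take a contractive norm for each $k$ and add these norms with weights $\delta^k$. The matrices $I-G_l\Xi$ are bounded and block lower triangular, so they are uniformly contractive in the sum when $\delta$ is small. The first recursion then gives (2), and the second gives (3).

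Conversely, fix $k$ and use static plants. Tracking for every constant $d$ forces $D\,\Xi(k)$ to be nonsingular, so $\Xi(k)$ is injective. By (2), there is then a $K$ such that the recursion

$$
\zeta_{l+1}=(I-D_l\Xi(k))\zeta_l+\chi_l,\qquad\zeta_0=0
$$

in $\mathbb R^p$ satisfies $\|\zeta_l\|\le K$ whenever $D_l\in\mathcal D(k)$ and $\|\chi_l\|\le1$. A single impulse shows that all products of the matrices in (8) have norm at most $K$. Let $\Phi_l$ be the product of the first $l$ matrices of the recursion. For a unit vector $\xi$, the choice $\chi_l=\Phi_{l+1}\xi/K$ yields $\zeta_l=l\Phi_l\xi/K$. Thus $\|\Phi_l\|\le K^2/l$ for every such product, which proves (8). ∎

In particular, (6) needs a single $p$-dimensional subspace, the range of $\Xi(k)$, that is complementary to the kernel of every admissible matrix. Section V shows that such a subspace need not exist. We therefore let the splitting of the input space move.

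### B. A Moving SET

We use only the following condition.

- **(A3)** *Rank condition:* Every matrix in every $\mathcal D(k)$ has full row rank.

Let $\mathcal G$ be the closed set of all block lower triangular $P\times M$ matrices whose $k$th diagonal block lies in $\mathcal D(k)$. Under (A3), its members have full row rank.

Put $q=M+1-P$. A *frame* is a matrix $X\in\mathbb R^{(M+1)\times q}$ with $X^{\mathrm T}X=I$. With $a$ the first unit vector of $\mathbb R^{M+1}$, define

$$
\alpha(X)=\|XX^{\mathrm T}a\|,\qquad z(X)=XX^{\mathrm T}a/\alpha(X)^2.
$$

If $\alpha(X)>0$, then $z(X)$ is the shortest vector in the range of $X$ with first entry one, and $\|z(X)\|=1/\alpha(X)$. In particular, if $X$ spans $\ker[d,-G]$ and $G$ has full row rank, then $z(X)=\bar u$ for $u=G^+d$.

**Lemma 1.** *Let $\Theta\in\mathbb R^{P\times(M+1)}$ satisfy $\sigma_{\min}(\Theta)\ge s>0$, and let $\Pi$ be the orthogonal projector onto its kernel. Every frame satisfies $\|XX^{\mathrm T}-\Pi\|\le\|\Theta X\|/s$.*

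*Proof.* For orthogonal projectors of equal rank, $\|XX^{\mathrm T}-\Pi\|=\|(I-\Pi)X\|$ [17, Sec. 2.5]. Now use $I-\Pi=\Theta^+\Theta$. ∎

Complete a frame to an orthogonal matrix $[X,V]$. This matrix plays the role of the SET: $X$ estimates the directions that produce no error, and $V$ spans the remaining $P$ directions.

Given matrices $Y\in\mathbb R^{P\times q}$ and $Z\in\mathbb R^{P\times P}$, put $h=\|Y\|$ and define a new frame $X_+$ as follows. If $h=0$, let $X_+=X$. Otherwise, let

$$
\hat\Theta=YX^{\mathrm T}+h^{-1}ZV^{\mathrm T}.
$$

Choose a frame $\hat X$ with $\hat\Theta\hat X=0$ such that $X^{\mathrm T}\hat X$ is symmetric positive semidefinite. This is possible because $\dim\ker\hat\Theta\ge q$, and the second property is obtained by a polar decomposition. Then set

$$
t=\frac{h}{h+\|V^{\mathrm T}\hat X\|},\qquad W=X+t\hat X,\qquad X_+=W(W^{\mathrm T}W)^{-1/2}.\tag{9}
$$

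The frame $X_+$ is well defined, since $W^{\mathrm T}W\succeq(1+t^2)I$.

**Lemma 2.** *Let $\|\Theta\|\le b$ and $\sigma_{\min}(\Theta)\ge s>0$, where $b\ge1$. If $\|Y-\Theta X\|+\|Z-h\Theta V\|\le\epsilon$, then*

$$
\|\Theta X_+\|\le\lambda\|\Theta X\|+\Big(2+\frac{2b}{s}\Big)\epsilon,\qquad
\lambda=\Big(1+\frac{s^2}{(s+2)^2}\Big)^{-1/2}<1.
$$

*Proof.* If $h=0$, then $\|\Theta X_+\|\le\epsilon$. Let $h>0$. We have

$$
\Theta-\hat\Theta=(\Theta X-Y)X^{\mathrm T}+h^{-1}(h\Theta V-Z)V^{\mathrm T}.\tag{10}
$$

By (9), $\|V^{\mathrm T}X_+\|\le t\|V^{\mathrm T}\hat X\|\le h$ and $\hat\Theta X_+=Y(W^{\mathrm T}W)^{-1/2}$. Hence

$$
\|\Theta X_+\|\le h(1+t^2)^{-1/2}+\epsilon.\tag{11}
$$

Suppose first that $\epsilon\le(s/2)\min\{1,h\}$. Then (10) gives $\sigma_{\min}(\hat\Theta)\ge s/2$. Lemma 1, applied to $\hat\Theta$, yields

$$
\|V^{\mathrm T}\hat X\|\le\|XX^{\mathrm T}-\hat X\hat X^{\mathrm T}\|\le2h/s.
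$$

Thus $t\ge s/(s+2)$. The claim follows from (11) and $h\le\|\Theta X\|+\epsilon$.

In the remaining case, either $h<2\epsilon/s$, or $\epsilon>s/2$. Since $h\le b+\epsilon$, both alternatives give $h\le(1+2b/s)\epsilon$. The claim again follows from (11). ∎

Lemma 2 does not require $\hat\Theta$ to be accurate. The factor $h^{-1}$ in (10) is cancelled because the frame moves by at most $h$ in the directions $V$.

**Algorithm 1.** Choose $\gamma\in(0,1]$. The law stores a frame $X$ and a threshold $\eta$, with $\eta=1$ initially. Trials are grouped into cycles, and cycle $0$ is a restart cycle. Each later cycle is a learning cycle if $\alpha(X)\ge\eta$, and a restart cycle otherwise. Nonunique choices are made by any fixed rule.

*Restart cycle ($M+1$ trials).*

1. Apply $0,\iota_1,\dots,\iota_M$, obtaining errors $e^0,\dots,e^M$.
2. Let $H$ have columns $e^0-e^i$. Let $\tilde G$ be a point of $\mathcal G$ nearest to $H$ in $\|\cdot\|_F$.
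3. Replace $X$ by a frame of $\ker[e^0,-\tilde G]$. Then replace $\eta$ by $\min\{\eta,\alpha(X)/4\}$.

*Learning cycle ($M+2$ trials).*

1. Apply the input with $\bar u=z$, where $z=z(X)$, obtaining $e^0$. To *probe* a vector $\xi\in\mathbb R^{M+1}$ with first entry $\xi_0$ means to apply the input with $\bar u=(1-\xi_0)z+\xi$ and to record $e-(1-\xi_0)e^0$, where $e$ is the resulting error.
2. Probe the columns of $\gamma X$, and let the records be the columns of $\gamma Y$. Put $h=\|Y\|$.
3. Probe the columns of $hV$, and let the records be the columns of $Z$.
4. Replace $X$ by $X_+$.

For the analysis, fix $G^\circ\in\mathcal G$ and put

$$
\begin{gathered}
b_1=6b\sqrt M+\|G^\circ\|_F,\qquad
s=\min\{\sigma_{\min}(G):G\in\mathcal G,\ \|G\|_F\le b_1\},\\
\eta_*=\tfrac14(1+b^2/s^2)^{-1/2}.
\end{gathered}
$$

Under (A3), compactness gives $s>0$. The algorithm uses none of these numbers. In this subsection and the next, $K$ denotes constants that depend only on $\beta$, $\gamma$, the sets $\mathcal D(k)$ and the dimensions, including $N$.

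Let cycle $j$ begin at trial $l_j$, with frame $X_j$ if $j\ge1$, and threshold $\eta_j$. Write

$$
\Theta^j=\Theta_{l_j},\qquad f_j=\|\Theta^jX_j\|,\qquad\omega_j=\sum_{l=l_j}^{l_{j+1}-1}\|\Delta\Theta_l\|.
$$

**Theorem 2.** *Apply Algorithm 1 to (1) under (A1) and (A3).*

1. *For all $j$ and $l$, $\eta_j\ge\eta_*$ and $\|u_l\|\le K$.*
2. *If (A2) also holds, then $f_1\le K\omega_0$ and $f_{j+1}\le\lambda f_j+K\omega_j$ for all $j\ge1$.*

*Proof. 1):* In a restart cycle, $\|u_l\|\le1$ and $\|H\|_F\le3b\sqrt M$. Therefore

$$
\|\tilde G\|_F\le\|H\|_F+\|H-G^\circ\|_F\le b_1.
$$

It follows that $\|\tilde G^+e^0\|\le b/s$, so the new frame has $\alpha\ge4\eta_*$. Thus $\eta_j\ge\eta_*$ for all $j$.

In a learning cycle, $\|z\|\le1/\eta_*$. The inputs of step 2 satisfy $\|\bar u\|\le2/\eta_*+1$, so (5) gives $h\le K$. The inputs of step 3 then satisfy $\|\bar u\|\le(1+h)/\eta_*+h\le K$.

*2):* By (A2), $G_l\in\mathcal G$ and $\sigma_{\min}(\Theta_l)\ge\sigma_{\min}(G_l)\ge s$.

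In a restart cycle, $\|H-G_{l_j}\|_F\le\sqrt{2M}\,\omega_j$. The choice of $\tilde G$ gives $\|\tilde G-G_{l_j}\|_F\le2\sqrt{2M}\,\omega_j$. Since $e^0=d_{l_j}$, we obtain

$$
\|\Theta^jX_{j+1}\|\le K\omega_j.\tag{12}
$$

In a learning cycle, $e^0=\Theta^jz$. Probing $\xi$ at trial $l$ records

$$
e_l-(1-\xi_0)e^0=\Theta^j\xi+(\Theta_l-\Theta^j)\bar u_l.\tag{13}
$$

By part 1), the last term has norm at most $K\omega_j$. Lemma 2 therefore applies to $\Theta^j$ with $\epsilon=K\omega_j$. For either type of cycle, the claim now follows from $f_{j+1}\le\|\Theta^jX_{j+1}\|+\omega_j$. ∎

### C. Robust ILC Convergence

A restart interrupts tracking, and restarts may occur infinitely often. The proof of the main theorem shows that all but a bounded number of them are caused by plant variations comparable to the errors they produce.

**Theorem 3.** *For the system (1) with closed uncertainty sets $\mathcal D(k)$, a robustly convergent learning law exists if and only if (A3) holds. Under (A3), Algorithm 1 is such a law. Moreover, for each $\beta$ there are $\kappa$ and $\varrho\in(0,1)$ such that (A1) implies the following.*

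1. *The bound (2) holds, whether or not (A2) holds.*
2. *If (A2) holds, then for all but at most $(M+1)\log_2(1/\eta_*)$ trials,*

$$
\|e_l\|\le\kappa\Lambda_l,\qquad\Lambda_l=\sum_{i=0}^{l+M+1}\varrho^{\,l-i}\|\Delta\theta_i\|,\tag{14}
$$

   *and the input is close to the minimum-norm input that tracks exactly:*

$$
\|u_l-G_l^+d_l\|\le\gamma+\kappa\Lambda_l.\tag{15}
$$

3. *If (A2) holds and $\theta_l$ is constant, then $e_l=0$ for all $l\ge M+1$.*

*Proof.* Suppose that some $D\in\mathcal D(k)$ is rank deficient. Take a constant static plant with $D_l(k)=D$ and $d_l(k)$ outside the range of $D$. Its error stays away from zero for all inputs, which violates (3). Hence (A3) is necessary. Since (14) implies (3), it remains to prove parts 1)–3).

*1):* This follows from part 1) of Theorem 2.

*2):* Call a cycle *exceptional* if $\eta_{j+1}\le\eta_j/2$. Cycle $0$ is exceptional, and every exceptional cycle is a restart cycle. By Theorem 2, there are at most $\log_2(1/\eta_*)$ of them. We show that each trial $l$ of any other cycle $j$ satisfies

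$$
\|e_l\|\le K(f_j+\omega_j),\qquad\|u_l-G_l^+d_l\|\le\gamma+K(f_j+\omega_j).\tag{16}
$$

*Restart cycles.* Here $\alpha(X_j)<\eta_j$. Since the cycle is not exceptional, $\alpha(X_{j+1})>2\eta_j$. Compare both frames with $\ker\Theta^j$ by Lemma 1, and use (12):

$$
\eta_*<\alpha(X_{j+1})-\alpha(X_j)\le\frac{f_j+K\omega_j}{s}.
$$

Thus $f_j+\omega_j\ge1/K$. The left sides in (16) are bounded by a constant, so (16) holds.

*Learning cycles.* Here $\|e^0\|\le f_j/\eta_*$ and $h\le f_j+K\omega_j$. Every probe satisfies $|\xi_0|\le K$ and $\|\Theta^j\xi\|\le\max\{f_j,bh\}$. The first bound in (16) follows from (13).

For the second bound, note that $\bar u_l-z=\xi-\xi_0z$. If $\xi$ lies in the range of $X_j$, then $z^{\mathrm T}\xi=\xi_0\|z\|^2$, so $\xi-\xi_0z$ is an orthogonal projection of $\xi$. Hence $\|\bar u_l-z\|\le\gamma$ in step 2. In step 3, $\|\bar u_l-z\|\le Kh$.

Let $\Pi_l$ be the orthogonal projector onto $\ker\Theta_l$, and put $g=X_jX_j^{\mathrm T}a$ and $g'=\Pi_la$. Both vectors have norm at least $\eta_*$. By Lemma 1,

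$$
\left\|z-\begin{bmatrix}1\\G_l^+d_l\end{bmatrix}\right\|
=\left\|\frac{g}{\|g\|^2}-\frac{g'}{\|g'\|^2}\right\|
=\frac{\|g-g'\|}{\|g\|\,\|g'\|}\le\frac{f_j+\omega_j}{s\eta_*^2}.
$$

This completes the proof of (16).

Theorem 2 now gives $f_j+\omega_j\le K\sum_{j'\le j}\lambda^{j-j'}\omega_{j'}$. A trial $i$ of cycle $j'\le j$ satisfies $i\le l+M+1$ and $l-i<(j-j'+1)(M+2)$. With $\varrho=\lambda^{1/(M+2)}$, we thus have $\lambda^{j-j'}\le\varrho^{\,l-i}/\lambda$. Together with (5) and (16), this proves (14) and (15).

*3):* By (12), $X_1$ spans the true kernel, and $\alpha(X_1)\ge\eta_1$. Every later cycle is then a learning cycle with $h=0$. It leaves $X$ unchanged and produces no error. ∎

We can now remove the LMI and the uncertainty structure from the hypotheses of [1, Theorem 2].

**Corollary 1.** *Let (A1) hold, and let $\|\theta_l-\theta\|\le\bar\beta$ for all $l$, where the nominal matrices $D(k)$ in $\theta$ have full row rank. Apply Algorithm 1 with $\mathcal D(k)=\mathcal D_\sigma$, where $0<2\sigma\le\min_k\sigma_{\min}(D(k))$. Then (2) holds and $\limsup_{l\to\infty}\|e_l\|\le\kappa\bar\beta$. The constant $\kappa$ depends only on $\beta,\sigma,\gamma$ and the dimensions.*

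*Proof.* Part 1) of Theorem 3 gives (2). If $\bar\beta\le\sigma$, then (A2) holds and (3) applies. Otherwise, (2) gives $\|e_l\|\le K\le K\bar\beta/\sigma$. ∎

**Remark 2.** Condition (7) implies (8), and (8) implies (A3). Thus Theorem 3 covers every plant family that the law (6) can handle on compact sets. The price is that cycles last up to $M+2$ trials and that a probing motion of size at most $\gamma$ persists. The constant $\kappa$ may grow with $N$ and $1/\gamma$, and we do not claim that it is optimal.

### D. Limitations for Nonsquare Systems

Algorithm 1 uses prior information, is nonlinear, and allows exceptional trials at arbitrarily late times. Each feature is unavoidable in general. Let $\mathcal D_\circ=\{D:I\preceq DD^{\mathrm T}\preceq2I\}$, a compact set satisfying (A3).

**Theorem 4.** *Let $m>p$. Suppose that a learning law produces bounded inputs for every static plant with bounded data and $D_l(k)\in\mathcal D_\circ$.*

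1. *There is an eventually constant static plant, with all $D_l(k)$ of full row rank, for which $e_l\not\to0$.*
2. *If the law has the form $u_l=u_l^\circ+\sum_{i<l}L_{li}e_i$, with arbitrary fixed vectors $u_l^\circ$ and matrices $L_{li}$, then it is not robustly convergent on $\mathcal D_\circ$.*
3. *The law cannot guarantee (14) on $\mathcal D_\circ$ for all $l\ge l^*$, with $l^*$, $\kappa$ and $\varrho$ depending only on $\beta$.*

*Proof.* Put $J=[I,0]\in\mathbb R^{p\times m}$. For $u\in\mathbb R^m$, choose a unit vector $\hat u$ with $u=\|u\|\hat u$. Since $m>p$, there is a $p\times m$ matrix $W_u$ with orthonormal rows and $W_u\hat u=0$.

*1):* Suppose that no such plant exists. Let every $d_l(k)$ equal one fixed unit vector. In stage $i=1,2,\dots$, hold $D_l(k)=2^{-i}J$ until a trial with $\|e_l\|\le1/2$ occurs. Each stage ends, since otherwise the plant would be eventually constant with $e_l\not\to0$. At the end of stage $i$ we have $\|u_l\|\ge2^{i-1}$, so the inputs are unbounded.

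Now replace $D_l(k)$ by $D_l(k)\hat u\hat u^{\mathrm T}+W_u$, where $u=u_l(k)$. This matrix belongs to $\mathcal D_\circ$ and has the same product with $u_l(k)$. The law sees the same errors and produces the same unbounded inputs, which is a contradiction.

For the other parts, observe that the law maps every bounded error sequence to a bounded input sequence. Indeed, any such error sequence is produced by the plant with $D_l(k)=W_{u_l(k)}$ and $d_l=e_l$. It therefore suffices to find an unbounded sequence $d$ for which the static plant with $D_l(k)=J$ has bounded errors, since its inputs must then be unbounded.

*2):* For this plant, $e=e^\circ+\mathcal Sd$, where $e^\circ$ is the response to $d=0$ and $\mathcal S$ is linear and causal in $l$. Let $d^{(i)}$ be a step of fixed nonzero height at trial $T_i$. Robust convergence would make $e^\circ$ bounded. It would also make $\mathcal Sd^{(i)}$ tend to zero and be bounded by a constant $K$ independent of $T_i$.

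Choose $T_{i+1}>T_i$ so that $\|(\mathcal Sd^{(i)})_l\|\le2^{-i}$ for $l\ge T_{i+1}$. Then $d=\sum_id^{(i)}$ is unbounded, while $\|(\mathcal Sd)_l\|\le K+1$.

*3):* Let $d_l=\tau_l\xi$ for a unit vector $\xi$, and initially hold $\tau_l=0$. In stage $i$, raise $\tau_l$ from $i-1$ to $i$ and then hold it. Apply the asserted bound to the plant that remains at $\tau_l=i$ forever. If the preceding hold is long enough and the rise is slow enough, (14) gives $\|e_l\|\le1$ from the start of the rise onward. By causality, this remains true throughout stage $i$, whenever stage $i+1$ begins. Thus $d$ is unbounded and $e$ is bounded. ∎

## IV. Extensions

### A. Uncertain Systems with Nonzero Relative Degrees

For relative degree one, [1, Theorem 4] requires $B_l(k)$ and $C_l(k)$ to be independent of $l$. This restriction is not needed here. For $i\ge1$, write

$$
D_l^{(i)}(k)=C_l(k+i)A_l(k+i-1)\cdots A_l(k+1)B_l(k),
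$$

and put $D_l^{(0)}(k)=D_l(k)$.

**Corollary 2.** *Let (A1) hold and let $1\le i_0\le N$. Suppose that $D_l^{(i)}(k)\equiv0$ for $i<i_0$, and that each $D_l^{(i_0)}(k)$ lies in a known closed set of matrices of full row rank. Then parts 1)–3) of Theorem 3 hold for the stacked inputs at times $0,\dots,N-i_0$ and errors at times $i_0,\dots,N$.*

*Proof.* Set the remaining inputs to zero. The stacked signals satisfy (4) and (5), with diagonal blocks $D_l^{(i_0)}(k)$. The proofs of Theorem 2 and of parts 1)–3) of Theorem 3 use no other property of the lifted system. ∎

### B. Nonlinear Systems and Short Cycles

Consider

$$
\begin{aligned}
x_l(k+1)&=F(k,x_l(k),u_l(k),\theta_l)\\
e_l(k)&=d(k,x_l(k),\theta_l)-D(k,x_l(k),\theta_l)u_l(k).
\end{aligned}\tag{17}
$$

The maps $F,d,D$ are unknown and locally Lipschitz for each $k$, with no growth restriction. The vector $\theta_l$ includes $x_l(0)$ and lies in an unknown compact set $\Omega$.

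We run a separate copy of the law at each time $k$, and suppress $k$ in its description. Each cycle begins by applying a base input $c\in\mathbb R^m$, with resulting error $e^0$. A *descent step of scale $t$* then applies $c+t\iota_i$ for $i=1,\dots,m$ and forms the matrix $Z$ with columns $e^0-e^i$. It replaces $c$ by $c+t\xi$, where $\xi$ minimizes $\|e^0-Z\xi\|$ over $\|\xi\|\le1$.

**Algorithm 2** ($m=p$, no prior information). Start with $c=0$ and $R=1$. In each cycle, after observing $e^0$:

1. If $c=0$, replace $R$ by $\max\{R,2\|e^0\|\}$.
2. If $\|e^0\|>R$, reset $c$ to $0$. Otherwise, take a descent step of scale $t=\|e^0\|$.

**Algorithm 3** ($m\ge p$, known margin $\sigma\in(0,1]$). Start with $c=0$ and $R=\tau=1$. In each cycle, after observing $e^0$:

1. Let $t=2^{-\mu}$, $\mu\in\mathbb Z_+$, be the smallest such number with $t\ge\max\{\tau,\min\{1,\|e^0\|\}\}$.
2. Apply $(1-t)c$, obtaining $e'$, and put $\hat d=[e'-(1-t)e^0]/t$.
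3. Take a descent step of scale $t$, with the additional constraint $\|c+t\xi\|\le R$.
4. Call the test *positive* if $\|\hat d\|>\psi_\mu R$, where $\psi_\mu=\frac\sigma8\big(2-\frac1{\mu+1}\big)$. If it is positive, set $\tau=\min\{1,2t\}$, and also double $R$ if $t=1$. Otherwise, set $\tau=t/2$.

Cycles now have at most $m+2$ trials, whatever the value of $N$.

**Lemma 3.** *Let $e_l=d_l-D_lu_l$, where $\Theta_l=[d_l,-D_l]$ satisfies $\|\Theta_l\|\le b$ and $\sigma_{\min}(D_l)\ge\sigma$, with $0<\sigma\le1\le b$. Put $\nu=\limsup_l\|\Delta\Theta_l\|$. Then*

$$
\sup_l\|u_l\|\le K,\qquad\limsup_{l\to\infty}\big(\|e_l\|+\|\Delta u_l\|\big)\le K\nu^{\vartheta}.
$$

*For Algorithm 2 with $m=p$, this holds with $\vartheta=1$. For Algorithm 3, it holds with every $\vartheta\in(0,1)$. The constant $K$ depends only on $b,\sigma,m,\vartheta$.*

*Proof. Boundedness.* In Algorithm 2, $R\le2b$. A descent step is taken only if $\|e^0\|\le2b$, which forces $\|c\|\le3b/\sigma$. Every input is zero or lies within $2b$ of such a $c$.

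In Algorithm 3, $\hat d$ equals some $d_l$ when $t=1$. Hence $R$ is doubled only if $R<8b/\sigma$, and $\|u_l\|\le R+1\le16b/\sigma+1$.

*Common estimates.* In cycle $j$, let $E_j=\|e^0\|$, let $t_j$ be the scale, and let $d,D$ be the data at the first trial. Fix $\omega>(m+2)\nu$, and consider only cycles so late that their total variation $\omega_j$ is at most $\omega$. Since the inputs are bounded, $\|Z-t_jD\|\le K\omega$. There is therefore a constant $K_1\ge1$ such that, for every $\xi$ feasible in a descent step,

$$
E_{j+1}\le\|e^0-t_jD\xi\|+K_1\omega,\tag{18}
$$

and such that $\|\hat d-d\|\le K_1\omega/t_j$ in Algorithm 3.

In a cycle with a descent step, $\|e_l\|+\|\Delta u_l\|\le E_j+K(t_j+\omega)$. It thus suffices to show that resets eventually cease and that $\limsup_j(E_j+t_j)\le K\omega^\vartheta$. We can then let $\omega\downarrow(m+2)\nu$. We may assume that $\omega$ is below a fixed constant, since boundedness gives the conclusion otherwise.

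*Algorithm 2.* Take $\xi=\sigma D^{-1}e^0/E_j$ in (18), or $\xi=0$ if $E_j=0$. This gives

$$
E_{j+1}\le(1-\sigma)E_j+K_1\omega.
$$

Let $K_1\omega\le\sigma/2$. In the cycle following a reset, $E_j\le R/2$ after step 1. The recursion preserves this inequality, because $R\ge1$ never decreases. Hence at most one late reset occurs, and $\limsup_jE_j\le K_1\omega/\sigma$. Also $t_j=E_j$.

*Algorithm 3.* Put

$$
t^*=48K_1\sigma^{-1}\omega\log_2^2(1/\omega),
$$

and let $\omega\le1/2$ be so small that $t^*\le1$. If $t=2^{-\mu}\in[t^*,1)$, then $1\le\mu\le\log_2(1/\omega)$, and therefore

$$
\psi_\mu-\psi_{\mu-1}=\frac{\sigma}{8\mu(\mu+1)}\ge\frac{3K_1\omega}{t}.\tag{19}
$$

Consider cycles after the last doubling of $R$. Suppose that a test is positive at a scale $t\in[t^*,1)$. The next scale is at least $2t$, and the next $\hat d$ differs from the present one by at most $3K_1\omega/t$. By (19) and $R\ge1$, the next test is also positive. This continues until $t=1$, when $R$ is doubled, which is a contradiction. Thus no late test at a scale $t\ge t^*$ is positive, and

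$$
t_{j+1}\le\max\{2E_{j+1},\,t_j/2,\,2t^*\}.\tag{20}
$$

If $E_j\ge t^*$, then $t_j\ge t^*$, so the test is not positive. It follows that $\|d\|\le\sigma R/4+\sigma/48\le\sigma R/2$. Put $\delta=E_j/\sigma$ and

$$
c'=\frac{R}{R+2\delta}(c+D^+e^0)+\frac{2\delta}{R+2\delta}D^+d.
$$

Then $Dc'=d$, $\|c'\|\le R$ and $\|c'-c\|\le4\delta$. Hence the step $t_j\xi=t^*(c'-c)/(4\delta)$ is feasible, and (18) gives

$$
E_{j+1}\le E_j-\sigma t^*/4+K_1\omega\le E_j-\sigma t^*/8.
$$

If $E_j<t^*$, the choice $\xi=0$ gives $E_{j+1}\le2t^*$. So eventually $E_j\le2t^*$, and then eventually $t_j\le4t^*$ by (20). Finally, $t^*\le K\omega^\vartheta$. ∎

**Theorem 5.** *Consider (17), and put $\nu=\limsup_l\|\Delta\theta_l\|$.*

1. *If $m=p$ and $D(k,x,\theta)$ is nonsingular for all $k$, $x$ and $\theta\in\Omega$, then Algorithm 2 keeps all signals bounded and gives $\limsup_l\|e_l\|\le\kappa\nu$.*
2. *If $\sigma_{\min}(D(k,x,\theta))\ge\sigma$ for all such arguments, with $\sigma\in(0,1]$ known, then Algorithm 3 keeps all signals bounded and gives $\limsup_l\|e_l\|\le\kappa_\vartheta\nu^\vartheta$ for every $\vartheta\in(0,1)$.*

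*The bounds are uniform over all sequences in $\Omega$.*

*Proof.* Let $\phi=1$ in part 1) and $\phi=\vartheta^{1/(N+1)}$ in part 2). Note that $\nu\le\operatorname{diam}\Omega$. We prove by induction on $k$ that $x_l(k)$ is uniformly bounded and that $\limsup_l\|\Delta x_l(k)\|\le K\nu^{\phi^k}$. This is clear for $k=0$.

Assume it at time $k$. Then $d$ and $D$, evaluated at $(k,x_l(k),\theta_l)$, are bounded and have asymptotic variation at most $K\nu^{\phi^k}$. In part 1), compactness supplies a rank margin, which Algorithm 2 does not need to know. By Lemma 3, $u_l(k)$ is bounded and

$$
\limsup_{l\to\infty}\big(\|e_l(k)\|+\|\Delta u_l(k)\|\big)\le K\nu^{\phi^{k+1}}.
$$

Since $F$ is Lipschitz on compact sets, the claim follows at time $k+1$. The displayed bounds for $k\le N$ prove the theorem. ∎

**Remark 3.** Part 1) covers every square system (1) with bounded data and $\inf_{l,k}\sigma_{\min}(D_l(k))>0$, by taking $\Omega$ to be the closure of $\{\theta_l\}$. By part 1) of Theorem 4, no deterministic law has this property when $m>p$. The equivalence between square and nonsquare systems found in [1] for fixed gains therefore does not extend to learning without prior information. We do not know whether $\vartheta=1$ is attainable in the setting of part 2).

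## V. Illustrative Examples

Both examples are analytical.

*Example 1:* Let $m=2^{p-1}$, and let the columns of $D$ be all sign vectors in $\mathbb R^p$ with first entry one. Consider the norm-bounded uncertainty

$$
\mathcal D(k)=\{D+\delta:\|\delta\|_\infty\le\bar\beta_D\}.
$$

No fixed gain is robustly convergent if $\bar\beta_D\ge m/p$. Indeed, (8) requires $D\Xi$ to be nonsingular, and then $\Psi=\Xi(D\Xi)^{-1}$ satisfies

$$
p=\operatorname{tr}(D\Psi)\le m\|\Psi\|_\infty.
$$

So there is a sign vector $\xi$ with $\|\Psi\xi\|_\infty\ge p/m$. A matrix $\delta$ with one nonzero column then achieves $\delta\Psi\xi=-\xi$ and $\|\delta\|_\infty\le m/p$. Thus $(D+\delta)\Xi$ is singular, and (8) fails.

In contrast, (A3) holds whenever $\bar\beta_D<m/\sqrt{3p}$. If $y^{\mathrm T}(D+\delta)=0$, then $\|D^{\mathrm T}y\|_1\le\bar\beta_D\|y\|_1$. Let $S=\sum_i\varepsilon_iy_i$, with independent uniform signs $\varepsilon_i$. Hölder's inequality and $\mathbb ES^4\le3\|y\|^4$ give

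$$
\|D^{\mathrm T}y\|_1=m\,\mathbb E|S|\ge m\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{m\|y\|_1}{\sqrt{3p}}
$$

for $y\ne0$, so $y$ must vanish.

The radius tolerated by Algorithm 1 is therefore at least $\sqrt{p/3}$ times that of any fixed gain. A gap already appears for $p=3$ and $m=4$. By symmetry and convexity, the minimum of $\|D^{\mathrm T}y\|_1$ over $\|y\|_1=1$ is attained at $y=(1,1,1)^{\mathrm T}/3$ and equals $2$. For $4/3\le\bar\beta_D<2$, every law (6) fails while Theorem 3 applies.

*Example 2:* Let $D_l(k)=[\cos\varphi_l,\ \sin\varphi_l]$, which describes two actuators and a sensor of unknown orientation. The proof of part 2) of Theorem 4 uses only matrices with orthonormal rows. Hence no linear law is robustly convergent on this set, even with unlimited memory and iteration-varying gains. Since (A3) holds, Algorithm 1 keeps all signals bounded under (A1) for every sequence of angles. If the other data are constant, it also gives $\limsup_l\|e_l\|\le\kappa\limsup_l|\Delta\varphi_l|$.

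## VI. Conclusions

For discrete-time linear systems with bounded nonrepetitive data and known closed sets of coupling matrices, robust ILC is possible exactly when no admissible coupling matrix loses row rank. The contraction conditions of earlier results are restrictions of the fixed-gain law, and they disappear once the SET follows the kernel of the plant. For deterministic laws on nonsquare systems, this generality requires a nonlinear law, some prior rank information, and a bounded number of exceptional trials that may occur late. The optimal error gain, and a linear error bound for nonsquare nonlinear systems, remain open.
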